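# Identical Algorithms, Tacit Collusion, and the Division of Rents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Memoryless Q-learning algorithms can collude in a Prisoner's Dilemma. We ask how two identical, independent algorithms divide the resulting rents. The symmetric steady state of Banchio and Mantegazza (2022) suggests an equal split. We show that this state is unstable whenever it exists: an explicit index of inequality grows at an exact exponential rate.

We then identify what replaces it. Patient algorithms with a small learning rate and moderate exploration separate into a leader and a follower, even from identical initial tables, and keep these roles for an exponentially long time. Both values have closed forms. As exploration vanishes, the leader's value reflects the full gain from cooperation, and the follower's only a fraction $g/(3g-2)$ of it, where $g\in(1,2)$ is the return to cooperation. Realized profits are unequal, and both exceed the competitive level.

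**Keywords:** Q-learning, Collusion, Symmetry Breaking, Stochastic Approximation

**JEL Classification Codes:** C62, C73, D83, L41

## 1 Introduction

Concerns about automated pricing have prompted a large literature on whether learning algorithms collude. A cartel must also divide its profits. When firms, software and initial conditions are identical, equal division looks automatic, and it is natural to impose it.

Banchio and Mantegazza (2022), henceforth BM, do so. They study a continuous-time approximation of two $\varepsilon$-greedy Q-learners with equal tables, and find a collusive steady state sustained by a *coordination bias*. But the algorithms experiment independently, so their tables do not stay equal. Does the coordination bias correct such differences or amplify them?

In this paper we show that it amplifies them. The algorithm with the higher estimates is harder to satisfy. It cooperates less and earns more, which widens the difference. Collusion nevertheless survives, because the disadvantaged algorithm can be squeezed only until steady defection stops disappointing it. Learning settles at that boundary, much as a contract settles where an incentive constraint binds.

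The continuous-time approximation alone cannot deliver this answer. When both algorithms are indifferent between their actions, it has many solutions, and the exploration noise decides which occur. We therefore prove our main results for the discrete stochastic algorithm.

Section 2 sets up the model and Section 3 proves the instability. Section 4 identifies the long-run outcome, and Section 5 applies it. Longer proofs are in Appendix A.

### 1.1 Literature Review

The closest work is BM and its revision (Banchio and Mantegazza (2023)). We use their game and algorithm, and remove the symmetry restriction. Wunder et al. (2010) reported irregular, non-convergent trajectories for related dynamics. Goll et al. (2025) find oscillations and a loss of stability in a deterministic model of Boltzmann Q-learning.

Rigorous results on the stochastic process concern other regimes. Dolgopolov (2024) and Xu and Zhao (2026) fix the learning rate, let uniform exploration vanish, and show that only competition is stochastically stable. We fix exploration and take a small learning rate. With one period of memory, Bertrand et al. (2025) prove cooperation in self-play, and Liu et al. (2026) prove a positive long-run frequency of cooperation.

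Unequal profits appear in simulations with unequal costs (Martin et al. (2025)) or unequal exploration rates (Conjeaud (2026)). The idea that exploitation can arise by symmetry breaking appears in Fujimoto and Kaneko (2019), for deterministic learning over reactive strategies. To our knowledge, the instability of BM's steady state in the direction of unequal values, and the division that results, have not been identified.

Our methods draw on occupation-measure averaging (Kurtz (1992)) and on Lyapunov functions for piecewise homogeneous random walks (Fayolle et al. (1995)). The covariance criterion in Lemma 3 goes back to Klein Haneveld and Pittenger (1990). The ambiguity of sliding on intersecting switching surfaces is classical (Alexander and Seidman (1998)).

## 2 Model

### 2.1 The Algorithms

Alice ($i=1$) and Bob ($i=2$) repeatedly play BM's Prisoner's Dilemma, with $1<g<2$:

$$
\begin{array}{c|cc}
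 & C & D\\ \hline
C & 2g,\,2g & g,\,2+g\\
D & 2+g,\,g & 2,\,2
\end{array}
$$

Player $i$'s *greedy* action maximizes $Q_i$, with ties broken by independent fair coins. She plays it with probability $1-\varepsilon$ and otherwise randomizes uniformly, independently of her opponent. Here $0<\varepsilon<1$. After receiving $r_i$, she updates only the entry of the action she played:

$$
Q_i(\cdot)\leftarrow Q_i(\cdot)+\alpha\big[r_i+\gamma\max Q_i-Q_i(\cdot)\big].
$$

We write $j$ for the opponent of $i$, and set

$$
\theta=1-\varepsilon,\qquad \mu=\frac{1-\gamma}{2},\qquad J=\frac{\theta^2g}{2},\qquad h=1-\frac g2,
$$

$$
a=J-h,\qquad A=J+h,\qquad b=\theta^2h .
$$

Thus $J+b=\theta^2$ and $J-b=\theta^2(g-1)>a$.

**Assumption A1.** $\varepsilon<1-\sqrt{(2-g)/g}$, or equivalently $a>0$.

**Assumption A2.** $\varepsilon\le 1/6$.

Assumption A1 is BM's condition for a collusive steady state, and we maintain it throughout. Assumption A2 is used from Section 4 on. It covers the common choice $\varepsilon=0.1$.

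### 2.2 Gaps and Values

We describe a table by its *gap* $x_i$ and its *value* $v_i$, or the rescaled value $k_i$:

$$
x_i=Q_i(C)-Q_i(D),\qquad v_i=(1-\gamma)\frac{Q_i(C)+Q_i(D)}2,\qquad k_i=\theta(v_i-1-g).
$$

Code $C$ as $+1$ and $D$ as $-1$. Let $s_i$ be the greedy action and $e_i$ the action played, so that $e_i$ has conditional mean $\theta s_i$. Since $r_i=1+g+\frac g2e_j-he_i$, the update is exactly

$$
\Delta x_i=\alpha e_i\Gamma_i,\qquad \Delta k_i=\alpha\mu\theta\,\Gamma_i,\qquad 
\Gamma_i=\frac g2e_j-he_i-\frac{k_i}\theta+\frac{\gamma|x_i|-e_ix_i}{2}. \tag{1}
$$

Conditional on the tables and on $s$,

$$
\mathbb E\,\Delta x_i=\alpha(F_i-\lambda_\gamma x_i),\qquad 
\mathbb E\,\Delta k_i=\alpha\mu\Big(Js_j-bs_i-k_i+\tfrac{\theta(\gamma-\theta)}2|x_i|\Big), \tag{2}
$$

where $\lambda_\gamma=(1-\theta\gamma)/2$ and $F_i=Js_1s_2-k_is_i-h$. Explicitly:

| greedy profile | $F_1$ | $F_2$ |
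|---|---|---|
| $CC$ | $a-k_1$ | $a-k_2$ |
| $DC$ | $k_1-A$ | $-k_2-A$ |
| $CD$ | $-k_1-A$ | $k_2-A$ |
| $DD$ | $a+k_1$ | $a+k_2$ |

Define

$$
f(z)=\frac{hz}{J+z},\qquad u_i=k_i-f(k_j),\qquad w_i=\frac{J}{J+k_i}.
$$

The table gives an identity that we use repeatedly:

$$
F_i-w_jF_j=u_i\qquad\text{whenever }s_i=-1. \tag{3}
$$

## 3 An Illustrative Case: Equal Division

BM's fluid model is the differential inclusion associated with (2), in time $t=\alpha n$ and in the sense of Filippov (1988). Its velocity averages the drifts over some distribution of greedy profiles consistent with the signs of the gaps. Their collusive steady state has $x=0$ and

$$
v_1=v_2=v_{\rm sym}:=1+g+\sqrt{(g-1)a}.
$$

Let $d=k_1-k_2$, $S=k_1+k_2$ and $\beta=1/(g-1)>1$. For $S>0$, define the *inequality index* $I=d/S^{\beta}$.

**Proposition 1.** *Let $\gamma\in[0,1)$. Along every fluid solution with $x\equiv0$ and $S>0$,*

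$$
I(t)=I(0)\,e^{\mu(\beta-1)t}.
$$

*The collusive steady state is unstable: it has a neighborhood that every solution starting there with $x=0$ and $v_1\ne v_2$ must leave.*

*Proof.* Let $\sigma_i$ be the average of $s_i$. Both $F_i$ average to zero, so $k_1\sigma_1=k_2\sigma_2$. Equivalently,

$$
S(\sigma_2-\sigma_1)=d(\sigma_1+\sigma_2). \tag{4}
$$

By (2), $\dot d=\mu[\theta^2(\sigma_2-\sigma_1)-d]$ and $\dot S=\mu[\theta^2(\sigma_1+\sigma_2)/\beta-S]$. In $S\dot d-\beta d\dot S$ the frequencies cancel by (4), leaving $\mu(\beta-1)dS$. This proves the formula.

The steady state has $k_i=\sqrt{a(J-b)}\in(a,J)$. Near it, solutions starting with $x=0$ keep $x=0$, by Lemma 1 in the Appendix. Since $I$ is bounded there, they must leave. ∎

Equation (4) describes the mechanism. When cooperation predominates, the player with the higher value cooperates less. The growth rate of $I$ is the same for every Filippov solution.

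Two boundaries suggest where this growth stops. First, if both $k_i<a$, mutual cooperation reinforces itself and both values rise. The larger $k_i$ should therefore not remain below $a$.

Second, suppose Bob defects steadily while Alice switches actions so that her gap stays at zero. By (3), Bob's gap drifts at rate $u_2$ while it is small. If $u_2>0$ he returns to cooperation. If $u_2<0$ he keeps defecting, and Alice's value falls. The two boundaries meet at

$$
k^*=(a,f(a)).
$$

## 4 Main Results

### 4.1 Leader and Follower

The values corresponding to $k^*$ are

$$
v_L=1+g+\frac a\theta,\qquad\qquad v_F=1+g+\frac a\theta\cdot\frac{2-g}{2\theta^2g+g-2}.
$$

They satisfy $1+g<v_F<v_L<v_{\rm sym}$. Let

$$
\Lambda=\{k\in(0,A)^2:\ k_1>f(k_2),\ k_2>f(k_1)\}.
$$

This open set contains the diagonal of $(0,A)^2$, and in particular BM's steady state.

**Theorem 1.** *Assume A1 and A2. Fix a compact set $\mathcal K\subset\Lambda\cap\{k_1>k_2\}$ and numbers $X,\delta>0$. There are $T<\infty$ and $\gamma_0<1$ such that, for each $\gamma\in(\gamma_0,1)$, the following holds for some $c>0$. If $\alpha<c$, $k(0)\in\mathcal K$ and $|x(0)|\le X$, then with probability at least $1-e^{-c/\alpha}$,*

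$$
|v_1(n)-v_L|\le\delta\quad\text{and}\quad|v_2(n)-v_F|\le\delta
\qquad\text{for all }\ \frac{T}{\alpha(1-\gamma)}\le n\le e^{c/\alpha}. \tag{5}
$$

An initial advantage decides who leads. Its size does not affect the limiting values.

**Outline of the proof.** For $\gamma$ near one, gaps move much faster than values, so values respond to the time averages of play. We track these averages together with the direction of the gap vector. Exploration noise rules out averages that keep both gaps at zero when an exit is available. The remaining averages confine $k$ to the region $\{k_1\ge a,\ u_2\ge0\}$. In that region the index $I$ grows exponentially everywhere except at $k^*$. Since $I$ is bounded, the values reach $k^*$ and stay there.

The next theorem shows that no initial advantage is needed. It covers a common optimistic initialization.

**Theorem 2.** *Assume A1 and A2. Fix $v_0>1+g$ and $\delta>0$, and let all four Q-values start at $v_0/(1-\gamma)$. There is $\gamma_0<1$ such that, for each $\gamma\in(\gamma_0,1)$, the following holds for some $c,B>0$. If $\alpha<c$, then with probability at least $1-e^{-c/\alpha}$, one player's value stays within $\delta$ of $v_L$ and the other's within $\delta$ of $v_F$ for all*

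$$
e^{B/\sqrt\alpha}\le n\le e^{c/\alpha}.
$$

*Alice and Bob are equally likely to lead.*

We do not claim that the onset bound $e^{B/\sqrt\alpha}$ is sharp. The cancellation behind Proposition 1 also removes the first-order noise from the inequality index, so the usual arguments for escape from a saddle do not apply. Our proof uses a second-order effect: it matters in which order the two actions are updated.

### 4.2 Division of Rents

Values are the algorithms' estimates, and they need not equal profits. The inequality also appears in realized payoffs.

**Theorem 3.** *In Theorems 1 and 2, the constants can be chosen so that, with the stated probability, the following also holds. On every window of $\lceil 1/(\alpha(1-\gamma))\rceil$ consecutive periods in the stated range, the average payoffs $\pi_L$ and $\pi_F$ of the leader and the follower satisfy, up to an error $\delta$,*

$$
\pi_L\le v_L,\qquad v_F-\theta(v_L-v_F)\le\pi_F\le v_F,\qquad 
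\pi_L-\pi_F\ge\frac{(v_L-v_F)^2}{2(v_L-1-g)}. \tag{6}
$$

When both algorithms prefer $D$, each earns $1+g-\theta(g-1)$. The lower bound on $\pi_F$ exceeds $1+g-a$, which exceeds this competitive payoff. Both players therefore gain from the cartel, and the leader gains strictly more.

## 5 Application

### 5.1 The Extent of Collusion

As $\varepsilon\to0$,

$$
v_L\to2g,\qquad \frac{v_F-2}{2g-2}\to\frac{g}{3g-2}.
$$

The average frequency of action $C$ equals $(\pi_L+\pi_F-4)/(4g-4)$. By Theorem 3, it is at most $(2g-1)/(3g-2)<1$ in this limit. In the symmetric steady state it tends to one.

At $g=1.8$ and $\varepsilon=0.1$, parameters used by BM, we obtain $v_{\rm sym}\approx3.51$, $v_L\approx3.50$ and $v_F\approx2.85$. The limiting profit difference is at least $0.29$ per period. The limiting frequency of cooperation is below $74\%$, against $94\%$ in the symmetric steady state. These figures take $\alpha\to0$ first and then $\gamma\to1$. They are not predictions for BM's simulations at $\alpha=0.05$ and $\gamma=0.9$.

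### 5.2 Decreasing Learning Rates

Suppose that stage $\ell=0,1,\dots$ uses the rate $\alpha_\ell=2^{-\ell}\alpha$ for $\lceil\alpha_\ell^{-3/2}\rceil$ periods. This schedule satisfies the Robbins–Monro conditions, and it makes the roles permanent.

**Corollary 1.** *In the setting of Theorem 1, with this schedule, the probability that the inequalities in (5) hold for every $n\ge T/(\alpha(1-\gamma))$ tends to one as $\alpha\to0$.*

## 6 Conclusion

The coordination bias sustains collusion between independent algorithms, but it also destabilizes equal division. Patient learners settle where the leader is just content with mutual cooperation and the follower is just content with steady defection. Persistently unequal profits between identical firms are therefore consistent with algorithmic collusion.

Our instability result holds for every discount factor. We have identified the resulting outcome only for patient learners with $\varepsilon\le1/6$. The outcome for other parameters, and the true onset time from identical tables, remain open.

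## Appendix A

The positive constants $c$ and $B$ may change from line to line. Put $y=x/\alpha$, $\xi=y/(1+|y|)$ and $\lambda=\varepsilon/2$. As $\gamma\to1$, $\lambda_\gamma$ tends to $\lambda$, and the coefficient of $|x_i|$ in (2) tends to $\theta\lambda$. *Slow time* is $\alpha\mu n$.

We use an elementary *barrier bound*. Suppose a sequence has nonpositive drift whenever it is above a level $z$. Then it exceeds the larger of $z$ and its initial value by at most one step plus twice the largest absolute partial sum of its noise. To see this, sum from the last time the sequence was at most $z$.

### A.1 Gaps near the diagonal

**Lemma 1.** *For $\delta_0>0$ and all small $\delta_1>0$, let*

$$
\mathcal N=\{k\in[a+\delta_0,J]^2:\ |d|\le\delta_1\}.
$$

*There is a positive definite quadratic form $P$ such that $\nabla P(x)\cdot(F-\lambda_\gamma x)\le-c|x|$ whenever $k\in\mathcal N$ and $s_ix_i\ge0$ for both $i$. The constants do not depend on $\gamma$.*

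*Proof.* Take $P=(x_1^2+x_2^2)/2-\varrho x_1x_2$, with $0<\varrho<1$ and $(1-\varrho)A<a$. It suffices that $s_i(F_i-\varrho F_j)<0$ for all $s$ and $i$. At $k=(z,z)$, the four possible values are

$$
(1-\varrho)(a-z),\qquad -(1-\varrho)(a+z),\qquad \pm(1-\varrho)A-(1+\varrho)z.
$$

They are negative for $z\ge a+\delta_0$, and continuity gives the result. ∎

### A.2 Regular paths and their limits

A *test function* has the form

$$
\psi(x)=c_1x_1+c_2x_2-\kappa_1|x_1|-\kappa_2|x_2|,\qquad \kappa_i\ge0,
$$

with real $c_1,c_2$. Its gradient on quadrant $s$ is $\psi_s=(c_i-\kappa_is_i)_i$. Let $\chi_R(z)=\min\{1,z^+/R\}$. Enumerate the following countable family of sequences $\zeta_n$, each centered by subtracting its conditional expectation in period $n$:

- the coordinates of $\Delta y$ and $\Delta k/(\alpha\mu)$, and the payoffs;
- $\chi_R(\psi(y))\,\psi_s\cdot\Delta y$, for $\psi$ with rational coefficients and positive integers $R$;
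- the number of periods among $n,\dots,n+N-1$ with $|y|\le R$, for positive integers $N,R$.

A sample path is *$m$-regular* if $\alpha\le1/m$, $1-\gamma\le1/m$, and the first $m$ sequences satisfy

$$
\Big|\alpha\sum_{n<N}\zeta_n\Big|\le\frac1m\qquad\text{for all }N\le \frac m{\alpha\mu}.
$$

Initial states will have $k$ in a fixed bounded set and $|x|\le X$. The Q-values remain in the convex hull of their initial values and $[g,2+g]/(1-\gamma)$. Hence $k$ is uniformly bounded, and $x$ is bounded for fixed $\gamma$. Apply Azuma's inequality, splitting the third family into residue classes modulo $N$. For fixed $m$ and $\gamma\ge1-1/m$, and small $\alpha$, this gives

$$
\mathbb P(\text{the path is not $m$-regular})\le e^{-c/\alpha}, \tag{7}
$$

uniformly in the initial state.

On an $m$-regular path, summation by parts in (2) gives

$$
|x_n|\le\rho^n|x_0|+(1-\rho^n)\frac{\sup|F|}{\lambda}+O(1/m),\qquad \rho=1-\alpha\lambda_\gamma .
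$$

Enlarge $X$ so that $X>\sup|F|/\lambda$. For large $m$, we then have $|x|\le X+1$ at all slow times in $[0,m]$, and $|x|\le X$ at those in $[1,m]$.

A *slow path* is a locally uniform limit of $k$, in slow time, along $m$-regular paths with $m\to\infty$. Slow paths are uniformly Lipschitz and defined on $[0,\infty)$. The Arzelà–Ascoli theorem gives:

**(Approximation)** Given a compact set $\mathcal K$ and $T,\eta>0$, for all large $m$ every $m$-regular path starting within $1/m$ of $\mathcal K$ is $\eta$-close on $[0,T]$ to a slow path starting in $\mathcal K$.

A *local law at $k$* is a weak limit of empirical distributions of $(x,\xi,s)$ over windows in the slow-time range $[0,m]$ of $m$-regular paths. We require that $m\to\infty$, that $\alpha$ times the number of periods in the window tends to infinity, and that $k_n\to k$ uniformly on the windows. By a diagonal argument, limits of local laws at points converging to $k$ are local laws at $k$.

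Under a local law, $s_i\xi_i\ge0$ and $x=|x|\xi$ almost surely. We call mass on $\{|\xi|=1\}$ *outer*. It includes all mass with $x\ne0$. Write $\langle\cdot\rangle$ for expectation, and $\langle\cdot\,;H\rangle$ for the integral over the outer part of an event $H$. Put $\sigma_i=\langle s_i\rangle$ and $Y_i=\lambda\langle|x_i|\rangle$, and let $p_{CC},p_{DC},p_{CD},p_{DD}$ be the masses of the greedy profiles. Since $x$ is bounded,

$$
\langle F\rangle=\lambda\langle x\rangle. \tag{8}
$$

The *velocity* of the law is

$$
V_i=J\sigma_j-b\sigma_i-k_i+\theta Y_i .
$$

If a slow path is differentiable at $t$, then $\dot k(t)$ is the velocity of a local law at $k(t)$. Indeed, sum (2) over the slow-time windows $[t,t+\eta_m]$, with $\eta_m\to0$ slowly enough.

### A.3 Restrictions on local laws

**Lemma 2.** *Every local law and test function satisfy*

$$
0\le\big\langle\psi_s\cdot F-\lambda\psi(x)\,;\,\psi(\xi)>0\big\rangle\le B(\kappa_1+\kappa_2). \tag{9}
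$$

*In particular, the integral vanishes for linear $\psi$.*

*Proof.* First let $\psi$ have rational coefficients, and let $\Phi_R$ be the primitive of $\chi_R$ that vanishes at zero. On regular paths $\Delta y$ is bounded, so

$$
\Delta\Phi_R(\psi(y))=\chi_R(\psi(y))\,(\psi_s\cdot\Delta y-\iota)+O(1/R),\qquad 0\le\iota\le B(\kappa_1+\kappa_2).
$$

The term $\iota$ accounts for crossing an axis. Since $0\le\alpha\Phi_R(\psi(y))\le|\psi(x)|$, the window average of the left side tends to zero. Regularity lets us replace $\Delta y$ on the right by $F-\lambda_\gamma x$, and $\psi_s\cdot x=\psi(x)$.

As a function of $\xi$, $\chi_R(\psi(y))$ extends continuously to the closed disk, except at boundary points with $\psi(\xi)=0$. It equals $\mathbf 1\{\psi(\xi)>0\}$ on the rest of the boundary. In the interior it tends to zero as $R\to\infty$. Thus (9) holds up to a constant times the outer mass of $\{\psi(\xi)=0\}$.

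For arbitrary $\psi$, choose rational test functions $\psi^\ell$ whose coefficients converge to those of $\psi$, with $\psi^\ell<\psi$ on the unit circle. There, $\mathbf 1\{\psi^\ell>0\}\to\mathbf 1\{\psi>0\}$ and $\mathbf 1\{\psi^\ell=0\}\to0$ pointwise. Dominated convergence finishes the proof. ∎

Call $\psi$ *falling* if $\psi_s\cdot F<0$ at almost every outer point with $\psi(\xi)>0$. By (9), that set then has no outer mass.

The next lemma gives the restriction that the fluid model lacks.

**Lemma 3.** *Let $k\in(0,A)^2$. If $\max_ik_i\le a$, or if $u_2<0$, then every local law at $k$ has only outer mass.*

*Proof.* Fix $R$. We find $n_0$ with the following property. Start with $|y|\le R$, and let $\tau$ be the first period $n\ge n_0$ with $|y|\le R$. For every $L$ there is $N$ such that $\mathbb E(\tau\wedge N)\ge L$, provided $\alpha$ is small and the initial $k$ is close to the given one.

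This property suffices. Start a cycle at a visit to the ball, end it after $\tau\wedge N$ periods, and start the next cycle at the first visit from then on. Each cycle contains at most $n_0$ visits and has conditional expected length at least $L$. The cycles starting within $N$ periods have total length at most $2N$. The expected number of visits in $N$ periods is therefore at most $2Nn_0/L$. By regularity, the local law gives mass at most $2n_0/L$ to $\{|\xi|<R/(1+R)\}$. Let $L\to\infty$ and then $R\to\infty$.

Over a fixed number of periods after a visit to the ball, (1) shows that $\Delta y_i$ differs by $o(1)$ from the *frozen increment*

$$
\tfrac g2e_1e_2-h-k_ie_i/\theta .
$$

Any prescribed sequence of $n_0$ action profiles has probability at least $(\varepsilon/2)^{2n_0}$.

*Case $\max_ik_i\le a$.* Under greedy profile $CC$, the frozen increments are i.i.d. with means $a-k_i\ge0$. Let $M$ be their centered random walk, and let $B_0$ bound its steps. The covariance between the coordinates of one step is

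$$
J^2\vartheta^2+J(2J-k_1-k_2)\vartheta>0,\qquad \vartheta=\theta^{-2}-1 .
$$

Let $\tau'$ be the exit time of $U=(2B_0,2B_0)+M$ from the open positive quadrant. If $\mathbb E\tau'<\infty$, Wald's identities give $\mathbb E[U_1(\tau')U_2(\tau')]\ge4B_0^2$. But at exit both coordinates exceed $-B_0$ and one is nonpositive, so their product is at most $B_0^2$. Hence $\mathbb E\tau'=\infty$.

Playing $(C,C)$ has frozen increments $g-1-k_i/\theta>0$. A fixed number $n_0$ of such plays therefore brings both $y_i$ above $R+2B_0+1$. From then until period $N$, the process stays outside the ball as long as $U$ stays in the quadrant. This proves the property.

*Case $u_2<0$.* By (3), the vector $(0,u_2)$ is a convex combination of $F(CD)$ and $F(DD)$, and hence of the four frozen increments. For any $H$, some fixed sequence of $n_0$ profiles therefore moves $y$ to within $B$ of $(0,-H)$. Here and below, $B$ does not depend on $H$ or $N$.

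Count periods from that point. By Azuma's inequality, with probability at least $1/2$ the noise sums of $y$ are bounded by $B+|u_2|n/8$ for all $n\le N$. While $y_2<0$, the drift of $y_1$ points toward zero, so the barrier bound gives $|y_1|\le B+|u_2|n/4$. By (3), the drift of $w_1y_1-y_2$ is at least $|u_2|/2$, so

$$
w_1y_1-y_2\ge H-B+|u_2|n/4 .
$$

Thus $-y_2\ge H-B>R$ throughout, if $H$ is large. This proves the property. ∎

**Lemma 4.** *Assume A2. Consider a local law at $k$ with $0<k_2\le k_1$, so that $u_1>0$. Write $V_u=V_2-f'(k_1)V_1$ for the velocity of $u_2$. There is $c_0>0$, depending only on $g$ and $\varepsilon$, such that:*

1. *Let $k_1>a$, and suppose $k_1<A$ or $k_2>a$. Then $Y_1=0$. If $u_2\ge0$, then $x=0$ almost surely. If $u_2<0$ and $k_1<A$, then $V_u\ge c_0$.*
2. *If $k_1<a$ and $u_2>0$, then $V_i=(1+\theta)(\bar k-k_i)$, where $\bar k=(J-b+\theta a)/(1+\theta)>a$.*
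3. *If $k_1<a$ and $k$ is close enough to $k^*$, then $V_u\ge c_0$.*
4. *Let $k_1=a$. Then $x_1\le0$ almost surely, and if $u_2\ge0$ then $x_2\ge0$ almost surely. Moreover, $V_1>0$ if either $u_2>0$, or $u_2<0$ and $w_1x_1\le x_2$ almost surely.*

*Proof. Part 1.* We apply five falling test functions in turn. Each uses the restrictions on outer mass given by the previous ones.

- $x_1$ is falling, since $F_1<0$ under $CC$ and $CD$. So $\xi_1\le0$.
- If $k_2\le a$, then $x_2+Lx_1$ is falling for large $L$. Indeed, where it is positive we have $s_2=1$, and $F_1<0$ under $CC$ and $DC$. This removes the direction $(0,1)$.
- $x_2$ is falling, since on $\{\xi_2>0\}$ either the profile is $DC$ or $k_2>a$. So $\xi_2\le0$.
- $w_2x_2-x_1$ is falling by (3), since where it is positive we have $s_1=-1$. This removes the direction $(-1,0)$.
- $-x_1$ is falling, since only $DD$ remains on $\{\xi_1<0\}$.

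All outer mass is now at $\xi=(0,-1)$, so $Y_1=0$. By (3) and (9) for $w_1x_1-x_2$, the quantity $Y_2$ equals $-u_2$ times the outer mass. Thus $u_2\ge0$ forces $x=0$.

Suppose $u_2<0$ and $k_1<A$. Lemma 3 gives $s_2=-1$ almost surely, and (8) gives $\langle F_1\rangle=0$. With $w=w_1$ and $z=h/J<1$, this means $\sigma_1=-zw$. Since $k_2\le f(k_1)=h(1-w)$ and $f'(k_1)=zw^2$,

$$
V_1=-J/w+bzw,\qquad V_2\ge b-h,\qquad V_u\ge h\big[w-1+\theta^2(1-z^2w^3)\big]. \tag{10}
$$

Here $w\in[1/3,1]$, because $k_1<A<2J$. The bracket is concave in $w$ and positive at $w=1$. At $w=1/3$ it is at least $\frac{26}{27}\cdot\frac{25}{36}-\frac23>0$, by A2.

*Parts 2 and 3.* All mass is outer by Lemma 3. For large $L$, the function $w_2x_2-x_1-Lx_1^+$ is falling. Its drift is $-u_1$ when $s_1=-1$, its drift is negative under $CC$, and the function is nonpositive on quadrant $CD$. It is positive on the closed quadrant $DC$ minus the origin, so $p_{DC}=0$.

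Then $-x_1$ is falling, so $x_1\ge0$. From (9) for $x_1$ and from (8),

$$
0\le Y_1\le(a-k_1)p_{CC},\qquad Y_1=(a-k_1)p_{CC}+\langle F_1;s_2=-1\rangle. \tag{11}
$$

If $u_2>0$, the mirror-image test gives $p_{CD}=0$. Then (11) gives $(a+k_1)p_{DD}\le0$. So $p_{CC}=1$, and $Y_i=a-k_i$ by (8). This proves Part 2.

As $k\to k^*$, (11) shows that $Y_1$ and $\langle F_1;s_2=-1\rangle$ tend to zero. Up to $o(1)$, the law of $s$ is then a mixture of the point mass at $CC$ and the law used in (10). Drop the nonnegative term $\theta Y_2$ from $V_u$. The second law contributes a positive amount by (10). The point mass contributes $(J-b-f(a))-f'(a)(J-b-a)$, which is positive because $f(a)<a<J-b$ and $f'(a)<1$. This proves Part 3.

*Part 4.* All mass is outer. Now $F_1=0$ under $CC$ and $F_1<0$ under $CD$. Hence (9) for $x_1$ shows that $x_1\le0$, and that all $CD$ mass lies at $\xi=(0,-1)$.

Combining (8) with (9) for $x_1$ and $-x_1$ gives $\langle F_1;\xi_1=0\rangle=0$. Since $F_1\le0$ at $\xi=(0,1)$, its integral at $\xi=(0,-1)$ is nonnegative. The rest of $\{\xi_2<0\}$ carries only $DD$. Thus $\langle F_1;\xi_2<0\rangle\ge0$. By (3) and (9) for $-x_2$,

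$$
u_2\langle1;\xi_2<0\rangle+w_1\langle F_1;\xi_2<0\rangle+\lambda\langle x_2^-\rangle=0 .
$$

So $u_2\ge0$ implies $x_2\ge0$, and $u_2>0$ also implies $p_{CD}=0$.

Suppose instead that $u_2<0$ and $w_1x_1\le x_2$ almost surely. Since $k_2<a$, the function $x_1-\eta|x_2|$ is falling for every $\eta>0$, so $\xi_1\le0$. On $\{w_1\xi_1>\xi_2\}$ we then have $s_2=-1$, and the integrand in (9) for $w_1x_1-x_2$ equals $-u_2>0$. This set is therefore null, so $p_{CD}=0$. Then $-x_2$ is falling, and $x_2\ge0$.

In both cases $p_{CD}=0$ and $x_1\le0\le x_2$. With $q=p_{DC}$ we have $\sigma_2=\sigma_1+2q$, and (8) reads

$$
a-2Jq-a\sigma_1=-Y_1,\qquad a-2Jq-k_2(\sigma_1+2q)=Y_2 .
$$

If $q=0$, the first equation gives $\sigma_1=1$. If $q>0$, subtracting gives $(a-k_2)\sigma_1=2k_2q+Y_1+Y_2>0$. So $\sigma_1>0$ in either case. The first equation now yields

$$
V_1=(h-b)\sigma_1+(1+\theta)Y_1>0 .\qquad∎
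$$

### A.4 Slow paths

**Lemma 5.** *Assume A2.*

1. *Slow paths from a compact subset of $\Lambda\cap\{k_1>k_2\}$ equal $k^*$ after a uniformly bounded time.*
2. *Slow paths starting within $r$ of $k^*$ equal $k^*$ after a time that tends to zero with $r$.*
3. *A slow path starting at a positive point of the diagonal has the form $(z(t),z(t))$. There is $\delta_0>0$, with $a+3\delta_0<J-3\delta_0$, such that almost everywhere $\dot z\ge c$ when $z\le a+3\delta_0$, and $\dot z\le-c$ when $z\ge J-3\delta_0$.*

*Proof.* Recall that a Lipschitz function has derivative zero almost everywhere on each level set.

*Step 1: the times with $0<k_2\le k_1=a$ and $u_2\ne0$ form a null set.* At such a time $t$ of differentiability, take the local law that gives $\dot k(t)$. By Lemma 4(4), either $\dot k_1(t)>0$, or $u_2<0$ and the law charges $\{x_1\le0,\ w_1x_1-x_2>0\}$. Times of the first kind form a null set.

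In the second case, the approximating paths pass, at slow time $t+o(1)$, through gaps converging to a point of that set. Keep $w_1$ and $u_2$ at their time-$t$ values, and consider a short slow-time interval after $t$. While $s_2=-1$, the drift of $x_1$ is negative above zero, and by (3) the drift of $w_1x_1-x_2$ is positive below $|u_2|$. The barrier bound keeps $x_1\le o(1)$ and keeps $w_1x_1-x_2$ above a positive constant. Hence $x_2<0$ throughout the interval.

For local laws built inside this interval, $x_1$ and $-x_1$ are falling, so $V_1\le-J+b-k_1<0$. Thus $t$ is isolated from the right in $\{k_1=a\}$. There are only countably many such times.

*Step 2: an invariant region.* Let

$$
W=\{a\le k_1<A,\ f(k_1)\le k_2<k_1\}.
$$

Near each point of $W$, Step 1 and Lemma 4(1) and 4(3) give $\dot u_2\ge c_0$ almost everywhere on $\{u_2<0\}$. They also show that the times with $u_2=0$ and $k_1<a$ are null. Once $u_2\ge0$, Lemma 4(2) therefore gives $\dot k_1\ge h-b$ almost everywhere on $\{k_1<a\}$. Also, $\dot k_1\le J+b-k_1<0$ when $k_1$ is close to $A$.

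A path can therefore leave $W$ only through the diagonal. Moreover, a path starting within $r$ of $k^*$ enters $W$ in time $O(r)$.

At almost every time in $W\setminus\{k^*\}$ we have $k_1>a$, so the local law has $x=0$. By (8), the calculation in Proposition 1 applies and gives $\dot I=(\beta-1)I$. At almost every time with $k=k^*$ we have $\dot I=0$. Thus $I$ is nondecreasing, the path avoids the diagonal, and $W$ is invariant.

*Step 3: arrival at $k^*$.* The index is positive and bounded on $W$, so the total time spent away from $k^*$ is finite. The path therefore visits $k^*$ at arbitrarily late times. By monotonicity, $I=I(k^*)$ at all times after the first visit, and so the path never leaves $k^*$. From a point $k\in W$, the arrival time is

$$
\frac1{\beta-1}\log\frac{I(k^*)}{I(k)} .
$$

This proves Part 2, and Part 1 for starting points with $k_1\ge a$.

If $k_1<a$, Lemma 4(2) moves $k$ along a straight line toward $(\bar k,\bar k)$. Along that line $u_2$ increases, since $k_2<k_1$ and $f'<1$. The path enters $W$ in bounded time, with $d$ reduced by a bounded factor. This completes Part 1.

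*Step 4: the diagonal.* Below $(a,a)$, Lemma 4(2) and its mirror image move the path up the diagonal at speed at least $h-b$. At $(a,a)$, Lemma 4(4) and its mirror image give $V_1,V_2>0$ for every local law. By compactness, $V_1,V_2\ge c$ at all nearby points. Above $(a,a)$ and near the diagonal, local laws have $x=0$. There (4) gives $|\dot d|\le B|d|$, so $d$ remains zero. Finally, $\dot z\le J-b-z$ for $z>a$. ∎

### A.5 Proofs of the main results

**Proof of Theorem 1.** By Lemma 5(2), there is a closed ball $O$ around $k^*$ such that slow paths from $O$ stay within $\theta\delta/2$ of $k^*$ and equal $k^*$ from time $1$ on.

Take $m$ large. By the approximation property, an $m$-regular path from $O$ with $|x(0)|\le X$ stays within $\theta\delta$ of $k^*$ up to slow time $2$. At all slow times in $[1,2]$, it lies in $O$ and has $|x|\le X$. By Lemma 5(1), an $m$-regular path from $\mathcal K$ is in such a state at a fixed slow time.

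Fix $\gamma>1-1/m$. Apply (7) to the initial segment and, by the Markov property, to each subsequent block of slow length between $1$ and $2$. A union bound over $e^{c/(2\alpha)}$ blocks proves (5), after reducing $c$. ∎

For Theorem 2 we need to show that the process leaves the diagonal.

**Lemma 6.** *Fix $\gamma\in(0,1)$, a set $\mathcal N$ as in Lemma 1, and a bounded set of initial tables. For some $B$ and all small $\alpha$, the probability that $k$ remains in $\mathcal N$ for $e^{B/\sqrt\alpha}$ periods is at most $e^{-1/\alpha}$.*

*Proof.* The tables stay in a bounded set, and constants may depend on $\gamma$. By the Markov property, it suffices to show that from any state the exit time $\tau$ is at most $\alpha^{-2}$ with probability at least $e^{-B/\sqrt\alpha}$.

Before $\tau$, Lemma 1 gives

$$
\mathbb E\,\Delta P(x)\le-c\alpha|x|+B\alpha^2. \tag{12}
$$

Define the corrected index $Z=I-2\mu\theta^2S^{-\beta-1}(x_1-x_2)$. Up to errors $O(\alpha|x|)$, (1) gives

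$$
\Delta d=\alpha\mu[\theta(e_2-e_1)-d],\qquad \Delta S=\alpha\mu[\theta(e_1+e_2)/\beta-S],
$$

$$
\Delta(x_1-x_2)=\frac{\alpha}{2\theta}\big[S(e_2-e_1)-d(e_1+e_2)\big].
$$

The actions cancel in $\Delta Z$. With $r=\mu(\beta-1)$, every sample path satisfies

$$
Z_{n+1}=(1+r\alpha)Z_n+O(\alpha|x_n|+\alpha^2). \tag{13}
$$

*Amplification.* Suppose $|x_0|=O(\alpha^{3/4})$. Summing (12) with discounting gives

$$
\mathbb E\sum_{n<\tau}(1+r\alpha)^{-n}\alpha(|x_n|+\alpha)\le B(|x_0|^2+\alpha).
$$

By (13) and Markov's inequality, there is a constant $K$ such that, for small $\alpha$ and with probability at least $1/2$,

$$
\sup_{n\le\tau}\big|(1+r\alpha)^{-n}Z_n-Z_0\big|\le K\alpha/2 .
$$

Since $Z$ is bounded, on this event $|Z_0|\ge K\alpha$ forces $\tau=O(\alpha^{-1}\log(1/\alpha))$.

*Creating a discrepancy.* Sum (12) over $\alpha^{-2}/2$ periods. With probability tending to one, during those periods the process either exits or reaches a state $Q$ with $|x|\le\alpha^{3/4}$. If $|Z(Q)|\ge K\alpha$, we apply the amplification step.

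Otherwise, let $Q^\circ$ have all four entries equal to the average of those of $Q$. Then $Q-Q^\circ=O(\alpha^{3/4})$. The common value $v$ of $Q^\circ$ lies in a compact subset of $(2,2+g)$, because $a<k_i\le J$.

From $Q^\circ$, play $(C,D)$ for $n=\lceil L\alpha^{-1/2}\rceil$ periods and then $(D,C)$ for $n$ periods. Each player's $Q(D)$ is maximal whenever it is updated, so both rise by the same amount

$$
H=(2+g-v)\,n\alpha\,(1+o(1)).
$$

Alice updates $Q(C)$ before her $Q(D)$ rises, and Bob after his does. Bob's $Q(C)$ therefore exceeds Alice's by

$$
G=\gamma H\big(1-(1-\alpha)^n\big)=\big(\gamma(2+g-v)L^2+o(1)\big)\alpha .
$$

Now play $(D,D)$ until Bob's gap is nonnegative. This takes $O(n)$ periods, since $v>2$. It leaves both $Q(C)$ unchanged and the two $Q(D)$ equal. At the end, $x=O(\alpha)$, $x_1-x_2=-G$ and $d=-\mu\theta G$. Hence

$$
Z=\mu\theta GS^{-\beta}\Big(\frac{2\theta}{S}-1\Big)\ge cL^2\alpha,
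$$

because $S\le\theta^2g+o(1)$ and $\theta^2g<2\theta$.

Apply the same action sequence to $Q$. Each update is the identity plus $\alpha$ times a Lipschitz map, so the difference between the two trajectories changes by only $O(\alpha^{5/4})$. Both move by $O(\sqrt\alpha)$, the function $Z$ is smooth, and $Z(Q^\circ)=0$. The trajectory from $Q$ thus ends with $|x|=O(\alpha^{3/4})$ and

$$
Z\ge cL^2\alpha-K\alpha-O(\alpha^{5/4})\ge K\alpha,
$$

if $L$ is large. The sequence has probability at least $e^{-B/\sqrt\alpha}$. Either $k$ exits during the sequence, or the amplification step applies at its end. ∎

**Proof of Theorem 2.** Take $\delta_0$ from Lemma 5(3). By that lemma and the approximation property, there are $T\ge1$, $m$ and $\delta_1>0$ with the following property. Consider an $m$-regular path starting with

$$
S/2\in[a+2\delta_0,J-2\delta_0],\qquad |d|\le\delta_1,\qquad |x|\le X .
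$$

It keeps $k\in[a+\delta_0,J]^2$ up to slow time $T$, and it satisfies the first and third conditions again at $T$.

Reduce $\delta_1$ so that Lemma 1 applies and

$$
\mathcal K=\{k\in[a+\delta_0,J]^2:\ \delta_1\le d\le2\delta_1\}\subset\Lambda .
$$

None of these choices depends on $\gamma$. After increasing $m$, Lemma 5(3) also shows that regular paths from the given initial tables satisfy all three conditions at some fixed slow time.

From that time, run blocks of slow length $T$ until $|d|>\delta_1$. By (7), with probability at least $1-e^{-c/\alpha}$ none of the first $e^{B/\sqrt\alpha}$ such blocks is irregular. On this event, $k$ can leave $\mathcal N$ during these blocks only by entering $\mathcal K$ or its mirror image, with $|x|\le X+1$. By Lemma 6, it does so within $e^{B/\sqrt\alpha}$ periods, except with probability $e^{-1/\alpha}$.

Apply Theorem 1 at this stopping time and adjust $B$ and $c$. The law of the process is invariant under exchanging the players, which gives the last assertion. ∎

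**Proof of Theorem 3.** In the proof of Theorem 1, we may take $m$ as large and the neighborhood of $k^*$ as small as we wish. Each window lies within the horizon of a regular path started at the beginning of a block. By compactness, it therefore suffices to prove (6) along sequences of windows on which $m\to\infty$ and $k\to k^*$.

These windows have slow length tending to $1/2$, so any resulting local law at $k^*$ has $V=0$. The limiting payoffs are

$$
\pi_i=1+g+(J\sigma_j-b\sigma_i)/\theta=v_i-Y_i .
$$

This gives both upper bounds. By Lemma 4(4), $x_1\le0\le x_2$. From (9) for $x_2$ we obtain $Y_2\le a-k_2=\theta(v_L-v_F)$, which gives the lower bound on $\pi_F$.

Put $\Sigma=\sigma_1+\sigma_2$ and $\Xi=\sigma_2-\sigma_1$. The equations $V=0$ and (8) give

$$
(J-b)\Sigma\le S,\qquad \theta^2\Xi=d+\theta(Y_2-Y_1),\qquad d\Sigma-S\Xi=2(Y_1+Y_2).
$$

The first implies $\theta\Sigma\le S/a$. Using the other two, and $S+d=2a$, we find

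$$
\Big(\theta^2-\frac{\theta S}2\Big)\Xi\ \ge\ d\Big(1-\frac{\theta\Sigma}2\Big)\ \ge\ \frac{d^2}{2a}.
$$

The coefficient on the left lies in $(0,\theta^2)$, since $S/2<a<\theta^2$. Therefore

$$
\pi_L-\pi_F=\theta\,\Xi\ \ge\ \frac{d^2}{2a\theta}=\frac{(v_L-v_F)^2}{2(v_L-1-g)} .\qquad∎
$$

**Proof of Corollary 1.** Stage $\ell$ has slow length of order $\mu\alpha_\ell^{-1/2}$. For small $\alpha$, stage $0$ contains the initial segment in the proof of Theorem 1. The rest of that stage, and every later stage, can be cut into blocks of slow length between $1$ and $2$. The same proof applies to each block. The total probability of failure is at most

$$
B\sum_{\ell\ge0}\alpha_\ell^{-1/2}e^{-c/\alpha_\ell},
$$

which tends to zero with $\alpha$. ∎
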